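# A projection type algorithm with order-optimal trajectory length for variational inequalities with a Minty solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye's infeasible projection algorithm (IPA) converges for a variational inequality in $\mathbb R^n$ whenever the mapping is continuous and the dual (Minty) problem is solvable. Under the same assumptions, we construct an algorithm whose iterates converge to a solution along a path of finite length. If $n\ge2$ and a bound $R$ on the distance from the initial point to the dual solution set is known, a guided version has length $O(\sqrt n\,R)$, whatever the mapping and the feasible set. This bound uses a recent theorem on chasing nested convex bodies. No convergent deterministic method can guarantee a smaller order, and IPA admits no length bound in terms of $n$ and $R$. For locally Lipschitz mappings, both versions reach residual $\varepsilon$ after $O(n\ln(1/\varepsilon))$ evaluations plus a term independent of $\varepsilon$. This order is also optimal among deterministic methods. Under Hölder continuity and a Hölder error bound, the iterates converge R-linearly. The auxiliary computations in each iteration are heavier than those of IPA.

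**Keywords** Variational inequalities · Projection algorithm · Nonmonotone · Finite length · Error bound

**Mathematics Subject Classification** 47J20 · 90C33 · 90C60

## 1 Introduction

Throughout, $C\subset\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is continuous. The variational inequality problem asks for $x\in C$ with

$$\langle F(x),v-x\rangle\ge0\quad\forall v\in C.\tag{1}$$

Its solution set is denoted by $S$. The solution set of the dual problem is

$$S_D:=\{x\in C:\langle F(v),v-x\rangle\ge0\ \ \forall v\in C\}.$$

The set $S_D$ is closed and convex, and $S_D\subset S$ by Minty's lemma. Without pseudomonotonicity the inclusion may be strict.

Ye and He [2] obtained convergence of a whole sequence of iterates assuming only $S_D\ne\emptyset$. Their method projects onto the intersection of $C$ with all half-spaces found so far; related methods appear in [3–5]. Ye [1, Theorem 3.5] proved that projecting onto the farthest half-space suffices. This method, IPA, is Q-linear when $F$ is Lipschitz continuous and the natural residual locally bounds the distance to $S_D$ up to a constant [1, Theorem 5.1]. That error bound forces $S=S_D$.

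Anagnostides, Farina, Sandholm and Zhang [6] combined extragradient cuts with the ellipsoid method. For Lipschitz $F$, compact $C$ and $S_D\ne\emptyset$, they find an $\varepsilon$-solution in time polynomial in $n$ and $\ln(1/\varepsilon)$. Soleymani, Farina and Jaillet [7] treat resolvent oracles, with $O(n\ln(n/\varepsilon))$ calls. These theorems concern a prescribed accuracy and do not bound the distance travelled by the iterates.

Successive projections onto nested convex sets, as in [2], form a self-contracted sequence. Bounded self-contracted sequences have finite length [8–10], but the constant given by this argument grows at least exponentially with $n$. Much shorter paths are known in the online problem of chasing nested convex bodies [11–14]. There the sets are given, so the number of evaluations needed to discover them plays no role.

In this paper we present a centered projection algorithm (CPA for short) and a guided version CPA$_G$. They control the length of the path and the number of evaluations together. Assuming $S_D\ne\emptyset$, we prove the following.

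- The iterates of CPA have finite length and converge to a solution (Theorem 3.4).
- If $n\ge2$ and $R\ge\operatorname{dist}(x^0,S_D)$ is known, the iterates of CPA$_G$ converge to a solution and have length $O(\sqrt n\,R)$ (Theorem 4.2). This order is optimal among convergent deterministic methods (Theorem 6.1).
- For locally Lipschitz $F$, both algorithms need $O(n\ln(1/\varepsilon))$ evaluations as $\varepsilon\to0$, again the optimal deterministic order (Theorem 5.1 and Proposition 6.2).
- If $F$ is Hölder continuous on bounded sets and a Hölder error bound holds, the iterates converge R-linearly (Theorem 5.2). This covers every semialgebraic problem for which $S\setminus S_D$ is finite.

The second item is the main result. To our knowledge, no earlier method for this class has a length bound polynomial in $n$. Our complexity statements count evaluations of $F$ and projections onto $C$. We make no claim about arithmetic cost or practical speed.

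Section 2 collects the tools. Section 3 introduces CPA and proves its convergence, and Section 4 treats CPA$_G$. Rates are derived in Section 5. Section 6 contains lower bounds and examples.

## 2 Preliminaries

We write $B(x,\rho)$ for the closed Euclidean ball and $P_K$ for the projection onto $K$. The natural residual

$$r(x):=x-P_C(x-F(x))$$

is continuous and vanishes exactly on $S$. The *length* of a sequence $\{a^k\}$ is $\sum_k\|a^{k+1}-a^k\|$. A *convex body* is a compact convex set with nonempty interior. The symbol $O(\cdot)$ hides absolute constants only.

**Lemma 2.1** [15] Let $K$ be nonempty, closed and convex. Then $P_K$ is nonexpansive, and $p=P_K(x)$ if and only if $p\in K$ and $\langle p-x,v-p\rangle\ge0$ for all $v\in K$. In that case $\|p-v\|^2\le\|x-v\|^2-\|x-p\|^2$ for all $v\in K$.

**Lemma 2.2** [16] A closed half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume.

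We call $y$ a *center* of a convex body $Q$ if every closed half-space that misses $y$ contains at most $3/4$ of the volume of $Q$. Every center lies in $Q$, and the centroid is a center.

The next lemma is the finite length theorem of [8, 9]. We repeat their argument because we need an explicit constant.

**Lemma 2.3** Let $a^0,\dots,a^m\in\mathbb R^n$ have diameter at most $\Delta$, and suppose that $\langle a^{i+1}-a^i,a^l-a^{i+1}\rangle\ge0$ whenever $i<l$. Then the length of the sequence is at most $\Gamma_n\Delta$, where $\Gamma_n:=(4\sqrt{n+1})^{n+1}$.

*Proof* Put $d_i=\|a^{i+1}-a^i\|$ and $s=1/(2\sqrt{n+1})$. For $i<l$ we have $\|a^l-a^i\|^2\ge\|a^l-a^{i+1}\|^2+d_i^2$. Hence, for $i<j\le l$, we get $\|a^l-a^i\|\ge d_i$ and $\|a^l-a^j\|\le\|a^l-a^i\|$. The last inequality implies $\langle a^j-a^i,a^l-a^i\rangle\ge0$.

Fix $i$ with $d_i>0$. Let $\xi$ be the point of least norm in the convex hull of the unit vectors $e_l=(a^l-a^i)/\|a^l-a^i\|$, $l>i$. It is a convex combination of at most $n+1$ of them, and their inner products are nonnegative. Thus $\|\xi\|\ge2s$, and Lemma 2.1 gives $\langle\xi/\|\xi\|,e_l\rangle\ge2s$.

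Let $\varphi_i(w)=\min_{l\ge i}\langle w,a^l\rangle$. Then $\varphi_{i+1}\ge\varphi_i$ everywhere, and $\varphi_{i+1}\ge\varphi_i+sd_i$ on $B(\xi/\|\xi\|,s)\subset B(0,2)$. Also $\varphi_m-\varphi_0\le2\Delta$ on $B(0,2)$. Averaging over $B(0,2)$ gives $(s/2)^ns\sum_id_i\le2\Delta$. □

**Lemma 2.4** [14] There are numbers $\chi_N=O(\sqrt N)$ with the following property. A deterministic rule, shown nonempty compact convex sets $B(0,1)\supset A_1\supset A_2\supset\cdots$ in $\mathbb R^N$ one at a time, can choose $p_j\in A_j$ so that $0,p_1,p_2,\dots$ has length at most $\chi_N$.

Sets with empty interior cause no difficulty here, since one may chase $A_j+B(0,2^{-j})$ and project onto $A_j$. Lemma 2.4 is used only in Lemma 4.1(b). With the older bound $\chi_N=O(\sqrt{N\ln N})$ of [13], the same proofs give our length bounds with $\sqrt{n\ln n}$ in place of $\sqrt n$.

**Lemma 2.5** [17, Corollary 2.6.7] Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, with $f^{-1}(0)\subset g^{-1}(0)$. Then $|g|\le c|f|^\theta$ on this set for some $c>0$ and $\theta\in(0,1]$.

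## 3 CPA and its convergence analysis

CPA keeps an *anchor* $x^k$ and a radius $\rho_k$. The *iterate* $y^k$ is chosen in $B(x^k,\rho_k)$. Set $\beta=3/4$ and $\tau=\beta^{1/(6n)}$, so that

$$\tau\le e^{-1/(21n)},\qquad 1-\tau\ge\frac1{22n}.\tag{2}$$

**Algorithm 1** (CPA)

Step 0. Choose $x^0\in\mathbb R^n$ and $\rho_0>0$. Put $\alpha_k=\tau^{k/2}$ and $\eta_k=\rho_0\tau^k/2$ for all $k$. Set $K_0=\mathbb R^n$ and $k=0$.

Step 1. Choose a center $y^k$ of
$$Q_k:=\{v\in B(x^k,\rho_k):\operatorname{dist}(v,H_i)\le\eta_k\text{ for all }i<k\}.$$

Step 2. Compute
$$z^k=P_C(y^k-\alpha_kF(y^k)),\qquad u^k=\frac{y^k-z^k}{\alpha_k}-F(y^k)+F(z^k).$$
Set $H_k=\{v:\langle u^k,v-z^k\rangle\le0\}$ and $K_{k+1}=K_k\cap H_k$.

Step 3. If $\operatorname{dist}(x^k,K_{k+1})\le\tau\rho_k/2$, make a *null step*:
$$x^{k+1}=x^k,\qquad\rho_{k+1}=\tau\rho_k.$$
Otherwise make a *serious step*:
$$x^{k+1}=P_{K_{k+1}}(x^k),\qquad\rho_{k+1}=8\|x^{k+1}-x^k\|.$$

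Step 4. Increase $k$ by one and return to Step 1.

*Remark 3.1* The half-space $H_k$ is the one used in [1], with the normal vector of [18]. Cutting at a center after an extragradient step is the idea of [6]. Null and serious steps are borrowed from bundle methods. The radius rule and the slack $\eta_k$ are designed so that the radii are summable while a volume argument still applies.

Each iteration uses two values of $F$, one projection onto $C$ and no line search. If $u^k=0$, then $H_k=\mathbb R^n$ and the algorithm continues. In practice one would stop when $\|u^k\|$ is small.

We first check that CPA is well defined. Put $d_k=\|x^{k+1}-x^k\|$.

**Lemma 3.2** Suppose that $S_D\neq\emptyset$. For every $k$, the following statements hold.

(a) $S_D\subset H_k$ and $\|r(z^k)\|\le\|u^k\|$.

(b) $\|y^k-z^k\|\le\max\{3\operatorname{dist}(y^k,H_k),\ 2\alpha_k\|F(y^k)-F(z^k)\|\}$.

(c) $\operatorname{dist}(x^k,K_k)\le\rho_k/2$, $\eta_k\le\rho_k/2$, and $Q_k$ contains a ball of radius $\eta_k$.

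*Proof* We omit the index $k$ in (a) and (b).

(a) Lemma 2.1 gives $\langle u-F(z),v-z\rangle\le0$ for $v\in C$. For $v\in S_D$ we also have $\langle F(z),v-z\rangle\le0$, so $v\in H$. The first inequality means that $z=P_C(z-F(z)+u)$. Nonexpansiveness then gives $\|r(z)\|\le\|u\|$.

(b) Suppose that $\|y-z\|>2\alpha\|F(y)-F(z)\|$. Then $\langle\alpha u,y-z\rangle\ge\frac12\|y-z\|^2>0$ and $\|\alpha u\|\le\frac32\|y-z\|$. Hence $\operatorname{dist}(y,H)=\langle u,y-z\rangle/\|u\|\ge\|y-z\|/3$.

(c) The first inequality is immediate from Step 3. The second holds because $\rho_{k+1}\ge\tau\rho_k$ in both kinds of step. Together they give $B(P_{K_k}(x^k),\eta_k)\subset Q_k$. □

By Lemma 2.1, both kinds of step satisfy

$$\|x^{k+1}-v\|^2\le\|x^k-v\|^2-d_k^2\quad\forall v\in K_{k+1}.\tag{3}$$

In particular, $\bar\rho:=\sup_k\rho_k\le\max\{\rho_0,8\operatorname{dist}(x^0,S_D)\}$.

Call an index $k$ *deep* if $\operatorname{dist}(y^k,H_k)>\eta_k$, and *shallow* otherwise. Let $N_k$ be the number of deep indices below $k$.

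**Lemma 3.3** Suppose that $S_D\ne\emptyset$. With $k_0=7n\ln(2\bar\rho/\rho_0)$, we have

$$N_k\le k/2+k_0\quad\text{for all }k.\tag{4}$$

*Proof* Put $\mu_k=(\operatorname{vol}Q_k/\operatorname{vol}B(0,1))^{1/n}$ and $\lambda_k=\rho_{k+1}/(\tau\rho_k)$. We claim that

$$\mu_{k+1}\le\lambda_k^2\,\beta^{(N_{k+1}-N_k)/n}\mu_k.\tag{5}$$

In a null step, $\lambda_k=1$ and $Q_{k+1}\subset Q_k\cap\{v:\operatorname{dist}(v,H_k)\le\eta_k\}$. If $k$ is deep, the last set is a closed half-space missing the center $y^k$. So (5) holds.

For an arbitrary step, let $q=P_{K_k}(x^k)$ and $s=\rho_{k+1}+d_k+\rho_k/2$. Then $Q_{k+1}\subset B(q,s)$ and $B(q,\rho_k/2)\subset B(x^k,\rho_k)$. Both $q$ and $Q_{k+1}$ lie in the convex set $\{v:\operatorname{dist}(v,H_i)\le\eta_k\ \forall i<k\}$. Hence the homothety with center $q$ and ratio $\rho_k/(2s)\le1$ maps $Q_{k+1}$ into $Q_k$. Therefore

$$\mu_{k+1}\le\Big(1+\frac{2(\rho_{k+1}+d_k)}{\rho_k}\Big)\mu_k.\tag{6}$$

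In a serious step $\lambda_k>4$, and the factor in (6) equals
$$1+\tfrac94\tau\lambda_k\le\tfrac52\lambda_k\le\tfrac58\lambda_k^2\le\beta^{1/n}\lambda_k^2.$$
This proves (5).

Now $\mu_0=\rho_0$, $\mu_k\ge\eta_k$ and $\prod_{i<k}\lambda_i=\rho_k/(\rho_0\tau^k)$. Multiplying the inequalities (5) gives
$$\beta^{-N_k/n}\le2(\rho_k/\rho_0)^2\tau^{-3k}\le(2\bar\rho/\rho_0)^2\beta^{-k/(2n)}.$$
Taking logarithms and using $2/\ln(4/3)<7$, we obtain (4). □

**Theorem 3.4** (**Convergence with finite length**) Suppose that $F$ is continuous and $S_D\ne\emptyset$. Then the sequences $\{x^k\}$, $\{y^k\}$ and $\{z^k\}$ of CPA have finite length and converge to the same solution of Problem (1).

*Proof* If step $k$ is serious, all later anchors lie in $K_{k+1}$. By Lemma 2.1, the anchors therefore satisfy the hypothesis of Lemma 2.3. By (3), their diameter is at most $2\operatorname{dist}(x^0,S_D)$. Thus $\sum_kd_k<\infty$. Since $\rho_{k+1}\le\tau\rho_k+8d_k$ and $y^k\in B(x^k,\rho_k)$, we get from (2) that

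$$\sum_k\rho_k\le22n\Big(\rho_0+8\sum_kd_k\Big),\qquad\sum_k\|y^{k+1}-y^k\|\le\sum_k(d_k+2\rho_k).\tag{7}$$

The rest of the proof uses only Lemma 3.2, inequality (4) and $\sum_k(d_k+\rho_k)<\infty$. The sequences $\{x^k\}$ and $\{y^k\}$ have finite length and a common limit $\bar x$. By continuity, $\{z^k\}$ is bounded. Let $D$ be a ball containing all $y^k$ and $z^k$, and put $M=\max_D\|F\|$.

Lemma 3.2(c) gives $\operatorname{dist}(y^k,H_k)\le\rho_k+d_k+\rho_{k+1}$. Hence, by Lemma 3.2(b),
$$\|y^k-z^k\|\le3(\rho_k+d_k+\rho_{k+1})+4M\alpha_k.$$
The right-hand side is summable. So $\{z^k\}$ has finite length and tends to $\bar x$.

For shallow $k$, Lemma 3.2(b) and $\eta_k=\rho_0\alpha_k^2/2$ give

$$\|y^k-z^k\|\le(2\rho_0+4M)\alpha_k,\qquad\|u^k\|\le2\rho_0\alpha_k+3\|F(y^k)-F(z^k)\|.\tag{8}$$

By (4) there are infinitely many shallow indices, and $u^k\to0$ along them. Lemma 3.2(a) now yields $r(\bar x)=0$. □

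## 4 Guided CPA when a distance bound is known

The length bound in Section 3 contains the large constant $\Gamma_n$. To remove it, we confine CPA to a very small ball and let a second rule move that ball. Each move restarts the cost $\Gamma_n$ at the small scale, so this rule must move seldom as well as travel little. Lemma 2.4 gives no control of the number of moves, and the main task is to obtain it. In this section $n\ge2$.

A *guide for $B(a,R)$ with tolerance $\zeta$* is a rule that is shown closed convex sets $K_0\supset K_1\supset\cdots$, each meeting $B(a,R)$. After seeing $K_k$, it names a point $c^k$ with $\operatorname{dist}(c^k,K_k)\le\zeta$. Its length is that of $a,c^0,c^1,\dots$, and its *moves* are the nonzero steps of this sequence. The guides below have $c^0=a$ when $K_0=\mathbb R^n$.

Centroid cuts and a separate treatment of thin directions are used in [12, 13]. In part (b) below, thin directions are stretched by means of additional coordinates.

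**Lemma 4.1** For every ball $B(a,R)$, the following guides exist.

(a) For $0<\zeta\le R$ and $\ell=n\ln(2R/\zeta)$, a guide with length at most $4\ell R$ and at most $3\ell$ moves.

(b) For $\zeta=n^{-10}R$, a guide with length $O(\sqrt n\,R)$ and $O(n^7)$ moves.

(c) For $\zeta=n^{-11}R/\Gamma_n$, a guide with length $O(\sqrt n\,R)$ and $O(n^{10})$ moves.

*Proof* We may take $a=0$ and $R=1$. Parts (a) and (b) use the same loop, starting from $\Omega_0=B(0,2)$ and $g_0=0$. When $K_k$ is shown, and as long as $\operatorname{dist}(g_j,K_k)>\zeta$, set
$$e_j=P_{K_k}(g_j)-g_j,\qquad\Omega_{j+1}=\{v\in\Omega_j:\langle e_j,v-g_j\rangle\ge0\},$$
choose a new point $g_{j+1}$, and increase $j$. When the loop stops, name $c^k=g_j$.

By Lemma 2.1, $\langle e_j,v-g_j\rangle\ge\|e_j\|^2>\zeta\|e_j\|$ on $K_k$, and hence on all later sets. So every body $\Omega_j$ contains the ball of radius $\zeta$ around any point of the current set $K_k\cap B(0,1)$.

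Let $b_j$ be the centroid of $\Omega_j$ and put $\delta_j=1-\operatorname{vol}\Omega_{j+1}/\operatorname{vol}\Omega_j$. We have $\delta_j\le-\ln(1-\delta_j)$. Also $b_j=(1-\delta_j)b_{j+1}+\delta_jb'$ for some $b'\in B(0,2)$. Consequently, with $\ell=n\ln(2/\zeta)$,

$$\sum_j\delta_j\le\ell,\qquad\sum_j\|b_{j+1}-b_j\|\le4\ell.\tag{9}$$

(a) Take $g_j=b_j$. Then $\delta_j\ge1/e$ by Lemma 2.2, and (9) gives both claims.

(b) *Stretching.* We keep a list of affine functions $f_1,\dots,f_i$, initially empty. It defines the matrix $G=I+\sum_l\nabla f_l\nabla f_l^{T}$ and the dual pair of norms
$$|v|=(v^TGv)^{1/2},\qquad|u|_*=(u^TG^{-1}u)^{1/2}.$$
Put $\omega=1/(2n^{7/2})$. Whenever a new body $\Omega_j$ is formed, repeat the following operation as long as possible. If some $u$ with $|u|_*=1$ satisfies
$$\max_{v\in\Omega_j}\langle u,v\rangle-\min_{v\in\Omega_j}\langle u,v\rangle\le\omega,$$
append $f(v)=n^3\langle u,v-b_j\rangle$ to the list.

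Every listed function satisfies $|f_l|\le1/(2\sqrt n)$ on the current body and on all later ones. These bodies contain balls of radius $n^{-10}$, so $\|\nabla f_l\|\le n^{10}/(2\sqrt n)$. As long as $i\le4n$, it follows that $\det G\le(1+n^{20})^n\le n^{21n}$. Each new function multiplies $\det G$ by $1+n^6$. Hence $i\le7n/2$, and the list never reaches $4n$ entries.

*Choice of $g_j$.* After the list has been updated, define
$$A_j=\Big\{(v,\xi)\in\Omega_j\times\Big[-\tfrac1{2\sqrt n},\tfrac1{2\sqrt n}\Big]^{4n}:\ \xi_l=f_l(v)\text{ for every listed }f_l\Big\}.$$
These are nested nonempty compact convex subsets of the ball $B(0,3)$ in $\mathbb R^{5n}$. Lemma 2.4 provides points $(p_j,\xi^j)\in A_j$, starting from $(0,0)\in A_0$, whose length is at most $3\chi_{5n}$. Take
$$g_j=(1-1/\ell)\,p_j+b_j/\ell.$$
By (9), the length of $\{g_j\}$ is at most $3\chi_{5n}+4$.

*Number of passes.* Consider the pass from $j$ to $j+1$, with the norms in force when $g_j$ was chosen. Put $u=e_j/|e_j|_*$ and $h=\langle u,b_j-g_j\rangle$. The range of $\langle u,\cdot\rangle$ on $\Omega_j$ has length greater than $\omega$.

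Suppose first that $h\le\omega/(6n)$. The body $\Omega_j$ contains the two cones over its largest section orthogonal to $u$, with apexes where $\langle u,\cdot\rangle$ is extremal. Thus a slab on which $\langle u,\cdot\rangle$ varies by $t$ holds at most the fraction $nt/\omega$ of the volume. The pass removes every $v$ with $\langle u,v-b_j\rangle<-\omega/(6n)$. Lemma 2.2 gives $\delta_j\ge1/e-1/6>1/5$. By (9), there are at most $5\ell$ such passes.

Suppose next that $h>\omega/(6n)$. Since $p_{j+1}\in\Omega_{j+1}$,
$$|p_{j+1}-p_j|\ge\langle u,p_{j+1}-p_j\rangle\ge\langle u,g_j-p_j\rangle=\frac h{\ell-1}>\frac\omega{6n\ell}.$$
Both $(p_j,\xi^j)$ and $(p_{j+1},\xi^{j+1})$ lie in $A_j$, so their Euclidean distance is at least $|p_{j+1}-p_j|$. There are therefore at most $18\chi_{5n}n\ell/\omega$ such passes. As $\ell=O(n\ln n)$, the total number of passes is $O(n^7)$.

(c) Run the guide of (b). During a period in which its point $\bar c$ stays fixed, every $K_k$ meets $B(\bar c,n^{-10})$. In each period, run a fresh copy of (a) for this ball with tolerance $\zeta$, and name the points of that copy.

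Each copy has $\ell=n\ln(2n\Gamma_n)=O(n^3)$, and there are $O(n^7)$ periods. A period adds at most $8\ell n^{-10}$ to the length of the guide of (b), including the return to $\bar c$. It contributes at most $3\ell+1$ moves. This proves (c). □

**Algorithm 2** (CPA$_G$)

Step 0. Choose $x^0\in\mathbb R^n$ and $R>0$. Start the guide of Lemma 4.1(c) for $B(x^0,R)$, with tolerance $\zeta=n^{-11}R/\Gamma_n$ and $c^0=x^0$. Initialize CPA with $\rho_0=2\zeta$.

Step 1. Perform Steps 1 and 2 of CPA. Show $K_{k+1}$ to the guide and receive $c^{k+1}$.

Step 2. If $c^{k+1}\ne c^k$, make a *reset*: $x^{k+1}=c^{k+1}$ and $\rho_{k+1}=\rho_0$. Otherwise perform Step 3 of CPA.

Step 3. Increase $k$ by one and return to Step 1.

**Theorem 4.2** (**Convergence with length of optimal order**) Suppose that $n\ge2$, $F$ is continuous and $S_D\cap B(x^0,R)\ne\emptyset$. Then the sequences $\{x^k\}$, $\{y^k\}$ and $\{z^k\}$ of CPA$_G$ have finite length and converge to the same solution of Problem (1). Moreover,

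$$\sum_{k=0}^\infty\|y^{k+1}-y^k\|=O(\sqrt n\,R),$$

and (4) holds with $k_0=O(n^{13})$.

*Proof* Lemma 3.2 remains valid, because after a reset $\operatorname{dist}(x^{k+1},K_{k+1})\le\zeta=\rho_0/2$. In particular every $K_k$ meets $B(x^0,R)$, and the number of resets is $J=O(n^{10})$.

Consider a maximal interval of indices on which $c^k$ equals a fixed point $c$. It starts with anchor $c$ and radius $2\zeta$. For any $k$ in this interval, choose $q\in K_k\cap B(c,\zeta)$. By (3), all anchors of the interval up to $x^k$ lie in $B(q,\zeta)$, and the steps between them have $d_i\le\zeta$. Hence all radii are at most $8\zeta=4\rho_0$.

Lemma 2.3 bounds the sum of the $d_i$ within the interval by $2\Gamma_n\zeta$. As in (7), the sum of the radii over the interval is then $O(n\Gamma_n\zeta)$. A reset has $d_k\le2\zeta+\|c^{k+1}-c^k\|$. Adding over all intervals gives
$$\sum_k(d_k+2\rho_k)\le O(\sqrt n\,R)+(J+1)\,O(n\Gamma_n\zeta)=O(\sqrt n\,R).$$
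This proves the length bound.

Inequality (5) still holds for null and serious steps, and (6) holds for resets as well. In a reset, $\lambda_k\ge\rho_0/\rho_k\ge1/4$. So the factor in (6) is at most
$$(6+2d_k/\rho_0)\lambda_k\le E\beta^{1/n}\lambda_k^2,\qquad E:=32+11\sup_id_i/\rho_0.$$
Thus a reset satisfies (5) with the extra factor $E$, and $\ln E=O(n\ln n)$. Repeating the last step of the proof of Lemma 3.3 yields
$$N_k\le k/2+7n\ln8+4nJ\ln E=k/2+O(n^{13}).$$
The part of the proof of Theorem 3.4 after (7) now applies unchanged. □

*Remark 4.3* The number $R$ entered only through the fact that each $K_k$ meets $B(x^0,R)$. If $S_D\ne\emptyset$ but no bound is known, run CPA$_G$ with $R=R_1,2R_1,4R_1,\dots$, and abandon a run as soon as $K_{k+1}$ misses $B(x^0,R)$. A run with $R\ge\operatorname{dist}(x^0,S_D)$ is never abandoned, and the length estimate applies to abandoned runs too. The concatenated iterates therefore converge to a solution, with length $O(\sqrt n\max\{R_1,\operatorname{dist}(x^0,S_D)\})$.

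## 5 Convergence rate of CPA and CPA$_G$

In this section the sequences come from CPA under the assumptions of Theorem 3.4, or from CPA$_G$ under those of Theorem 4.2. We write $\bar x$ for their limit and $k_0$ for the corresponding constant in (4). The ball $D$ and the number $M$ are as in the proof of Theorem 3.4.

For $k>2k_0$, let $i(k)$ be the last shallow index below $k$, which exists by (4). The output after $k$ iterations is the feasible point $w^k:=z^{i(k)}$. Our first estimate needs no error bound. It shows that the logarithmic complexity of [6, 7] is compatible with a shortest-order path.

**Theorem 5.1** Suppose in addition that $\|F(v)-F(v')\|\le L\|v-v'\|^\nu$ on $D$, where $\nu\in(0,1]$. Put $A=2\rho_0+3L(2\rho_0+4M)^\nu$. Then $w^k\to\bar x$, and

$$\|r(w^k)\|\le A\exp\Big(-\frac{\nu(k-2k_0-2)}{84n}\Big)\quad\text{for all }k>2k_0.$$

Hence a residual of at most $\varepsilon\in(0,A)$ is reached after $O\big(k_0+\frac n\nu\ln\frac A\varepsilon\big)$ evaluations of $F$ and projections onto $C$.

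*Proof* By (8), Lemma 3.2(a) and $\alpha_i\le1$,

$$\|r(z^i)\|\le A\alpha_i^\nu\quad\text{for every shallow }i.\tag{10}$$

At least $k/2-k_0$ indices below $k$ are shallow, so $i(k)\ge k/2-k_0-1$. The claims follow from (2) and (10). □

Next we consider the iterates themselves. Put $Z=S_D\cup\{\bar x\}$. We use the following Hölder error bound: for some $c>0$ and $\theta\in(0,1]$,

$$\operatorname{dist}(z,Z)\le c\|r(z)\|^\theta\quad\text{for all }z\in C\text{ near }\bar x.\tag{11}$$

The error bound in [1] implies (11) with $\theta=1$. Unlike that bound, (11) allows $S\ne S_D$.

**Theorem 5.2** Suppose that the assumptions of Theorem 5.1 and (11) hold. Then

$$\limsup_{k\to\infty}\|y^k-\bar x\|^{1/k}\le\exp(-10^{-5}\,\theta\nu/n).$$

*Proof* For $k\ge i$ we have $\operatorname{dist}(x^k,K_i)\le\rho_k/2\to0$. So $Z\subset K_i$ for every $i$. Choose $k_1$ beyond the last reset, if there is one. For $k\ge k_1$ put
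$$\Delta_k=\operatorname{dist}(x^k,Z),\qquad\Psi_k=\Delta_k^2+\rho_k^2/64.$$
In a serious step, (3) gives $\Delta_{k+1}^2\le\Delta_k^2-d_k^2$, while $\rho_{k+1}^2/64=d_k^2$. In a null step only the radius changes. In both cases,

$$\Psi_{k+1}\le\Psi_k-(1-\tau^2)\rho_k^2/64.\tag{12}$$

By (8), (10) and (11), there is a constant $A'$ such that every large shallow $k$ satisfies
$$\Delta_k\le\rho_k+\|y^k-z^k\|+\operatorname{dist}(z^k,Z)\le\rho_k+A'\alpha_k^{\theta\nu}.$$
For such $k$ we get $\Psi_k\le3\rho_k^2+2A'^2\tau^{\theta\nu k}$. So either $\Psi_k\le4A'^2\tau^{\theta\nu k}$ or $\rho_k^2\ge\Psi_k/6$. In the second case, (12) and (2) give $\Psi_{k+1}\le(1-\frac1{8448n})\Psi_k$.

By (4), the interval $[k/4,k)$ contains at least $k/4-k_0-1$ shallow indices. Since $\Psi_k$ is nonincreasing, for large $k$ we obtain
$$\Psi_k\le\max\Big\{4A'^2\tau^{\theta\nu k/4},\ \Big(1-\frac1{8448n}\Big)^{k/4-k_0-1}\Psi_{k_1}\Big\}.$$

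Finally, let $v\in Z$ be nearest to $x^k$. Then $\|\bar x-v\|\le\Delta_k$ by (3). Hence $\|y^k-\bar x\|\le\rho_k+2\Delta_k\le10\sqrt{\Psi_k}$, and the claim follows from (2). □

This rate depends on $n$ but not on $L$ or $c$. The Q-linear factor in [1, Theorem 5.1] depends on the Lipschitz and error bound constants but not on $n$. Where both theorems apply, neither factor is always the smaller one.

**Corollary 5.3** Suppose, in the setting of this section, that $C$ and $F$ are semialgebraic. Then $\operatorname{dist}(w^k,S)\to0$ R-linearly. If moreover $S\setminus S_D$ is finite, then $y^k\to\bar x$ R-linearly.

*Proof* Enlarge $D$ so that $\bar x$ is an interior point. Lemma 2.5, applied to $\|v-v'\|$ and $\|F(v)-F(v')\|$ on $D\times D$, shows that $F$ is Hölder continuous on $D$. Applied to $\|r(\cdot)\|$ and $\operatorname{dist}(\cdot,S)$, it gives $\operatorname{dist}(z,S)\le c\|r(z)\|^\theta$ on $D$. The first claim follows from Theorem 5.1.

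If $S\setminus S_D$ is finite, then $S\setminus Z$ is a finite set not containing $\bar x$. So $\operatorname{dist}(z,S)=\operatorname{dist}(z,Z)$ near $\bar x$, and Theorem 5.2 applies. □

## 6 Lower bounds and examples

In the two lower bounds, $C=\mathbb R^n$. A *deterministic method* knows $F$ only through its values at adaptively chosen points, and it produces each iterate after finitely many evaluations. The evaluation points need not be iterates, and travel to them is not counted.

We use a resisting oracle in the sense of [19], acting on one real coordinate $t$. Start from $I_0=(0,1)$. At each evaluation, divide the current interval $I_i$ into five equal open intervals. Let $I_{i+1}$ be the second or the fourth of them, chosen so that it misses the queried value of $t$.

Let $g$ equal $-5^{-i}$ and $5^{-i}$ at the left and right ends of $I_i$. Extend it affinely between consecutive left ends and between consecutive right ends, and by constants outside $I_0$. The value of $g$ at the query is known once $I_{i+1}$ is chosen. If the process runs forever, the intervals have a unique common point $t^*$, and we put $g(t^*)=0$. Then $g$ is nondecreasing and $4$-Lipschitz, and it vanishes only at $t^*$.

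The next proof hides the cube construction of Friedman and Linial [11] inside these intervals.

**Theorem 6.1** Let $n\ge2$, and let $\mathcal F$ be the class of $5$-Lipschitz mappings with $S_D\cap B(0,2)\ne\emptyset$. Suppose that the iterates $y^k$ of a deterministic method converge to a solution for every $F\in\mathcal F$. Then their length is at least $\sqrt n/4$ for some $F\in\mathcal F$.

*Proof* By adding dummy evaluations, we may assume that the method makes infinitely many. Write points as $(v_1,\dots,v_{n-1},t)$ and let $\phi=P_{[-1,1]}$. For $j=0,\dots,n-1$ we construct
$$F^j(v,t)=\big(\psi_1(t)\phi(v_1-s_1),\dots,\psi_j(t)\phi(v_j-s_j),0,\dots,0,g(t)\big).$$
Here $s_i=\pm n^{-1/2}$, and each $\psi_i$ has the form $\frac1n\operatorname{dist}(\cdot,\mathbb R\setminus I)$ for one of the resisting intervals $I$.

At stage $j$, the data $\psi_i,s_i$ for $i\le j$ are fixed. Continue the method forever against the resisting oracle. This determines $g$, and the resulting run is the run of the method on $F^j$.

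The mapping $F^j$ is $5$-Lipschitz. The signs of its components show that $(s_1,\dots,s_j,0,\dots,0,t^*)\in S_D\cap B(0,2)$. So the iterates converge to a zero of $F^j$. Since $\psi_j(t^*)>0$ for $j\ge1$, this zero has $v_j=s_j$. Put $m_0=0$, and for $j\ge1$ choose $m_j>m_{j-1}$ with $|y_j^{m_j}-s_j|\le1/(2\sqrt n)$.

If $j<n-1$, rewind the run to the moment when $y^{m_j}$ is produced. Define $\psi_{j+1}$ from the interval current at that moment, and choose $s_{j+1}$ with $s_{j+1}y^{m_j}_{j+1}\le0$. The function $\psi_{j+1}$ vanishes at all earlier queries, so all earlier answers remain valid. Stage $j+1$ continues from this moment.

In the run on $F^{n-1}$, we have $\|y^{m_j}-y^{m_{j-1}}\|\ge1/(2\sqrt n)$ for $j=1,\dots,n-1$. The length is therefore at least $(n-1)/(2\sqrt n)\ge\sqrt n/4$. □

The order $n\ln(1/\varepsilon)$ is classical in convex minimization [19]. For completeness we verify it for the residual.

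**Proposition 6.2** Let $T\ge1$ be an integer, and let a deterministic method output a point $w$ after fewer than $nT$ evaluations. Then there is a $4\sqrt n$-Lipschitz mapping $F$ with $S_D\cap(0,1)^n\ne\emptyset$ for which $\|r(w)\|\ge5^{-T}/4$.

*Proof* After adding dummy evaluations, count $w$ as query number $nT$. Split the queries into $n$ consecutive blocks of $T$. During block $i$, apply the resisting oracle to coordinate $i$. Complete the resulting function $g_i$ affinely on its last interval $I^i$, whose midpoint we call $t_i$. Put $\psi_i=\operatorname{dist}(\cdot,\mathbb R\setminus I^i)$.

Let $F_1(v)=g_1(v_1)$. For $i>1$, let $F_i(v)$ be $g_i(v_i)$ truncated to absolute value at most $\min_{l<i}\psi_l(v_l)$. At a query in block $i$, all components after the $i$th vanish, so the answers can be given online. Each component is $4$-Lipschitz, and $(t_1,\dots,t_n)\in S_D$.

Since $w_n\notin I^n$, there is a first index $i$ with $|w_i-t_i|\ge5^{-T}/4$. Then $|g_i(w_i)|\ge5^{-T}/2$, and $\psi_l(w_l)\ge5^{-T}/4$ for $l<i$. Hence $\|r(w)\|=\|F(w)\|\ge5^{-T}/4$. □

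We close with two examples on IPA [1, Algorithm 1], run without its stopping test. We use its notation $\alpha_k^0$ for the trial step and $\sigma$ for the line search parameter.

*Example 6.3* The length of IPA cannot be bounded in terms of $n$ and $R$. Let $C=\mathbb R^2$, $\varphi=\pi/m$ and $F(x)=(\tan\varphi)(-x_2,x_1)$. Then $F$ is monotone and $S_D=\{0\}$. Take $\|x^0\|=1$, $\alpha_k^0=1$, and $m$ so large that the trial step is always accepted.

Measure angles clockwise from $x^0$ in units of $\varphi$. An iterate at angle $i$ generates the half-plane of angles $[i+1,i+1+m]$. A projection that turns the iterate by $j$ units has length $\|x^k\|\sin j\varphi$ and multiplies the norm by $\cos j\varphi$.

IPA reaches the angle $m+3$ after at most $m+5$ turns of at most two units each. The farthest half-space rule then visits the angles $m+1,\,m+4,\,m+1,\,m+5,\dots$, as long as the turns are smaller than $m/2$ units. So every turn of $j$ units with $3\le j\le m^{2/3}$ occurs twice. Up to that time, the product of the cosines is bounded below independently of $m$, while the sum of the sines has order $m^{1/3}$. The length thus tends to infinity with $m$.

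*Example 6.4* Let $C=[-1,1]^n$ and $F(x)=(x_1^2,\dots,x_n^2)$, as in [1, Example 6.1]. Here $S=\{-1,0\}^n$ and $S_D=\{(-1,\dots,-1)\}$, so the error bound of [1] fails.

Take $\alpha_k^0=\lambda\le\sigma/2$ and $x^0=t_0(1,\dots,1)$ with $0<t_0<1$. Then IPA generates $x^k=t_k(1,\dots,1)$ with $t_{k+1}=t_k-\lambda t_k^2$, and $t_k\sim1/(\lambda k)$. By Corollary 5.3, CPA converges R-linearly on this problem from every initial point.
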